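# A Law of the Iterated Logarithm for Recent-Message Secrecy in a Slotted Multiple Access Wiretap Channel with an Unknown Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma showed that a slotted multiple access wiretap channel can operate at Shannon rates while its recent messages stay secret, given a known and persistent advantage over the eavesdropper. We determine how small the advantage can be when her channel is unknown and changes arbitrarily between slots. We assume that the receiver's channel is fixed and that both parties observe the same superposed signal. One code must eventually defeat every eavesdropper whose accumulated disadvantage by time $m$ reaches $\beta\sqrt{2m\ln\ln m}$ infinitely often.

For modulo-additive channels with symmetric noise and dispersion $\sigma^2$, no positive rate is achievable if $\beta<\sigma$, and the whole Shannon region is achievable if $\beta>\sigma$. Here reliability is measured by the error probability of each slot. For the Gaussian channel with one unknown gain per slot and a constraint on expected power, the threshold for the accumulated gain deficit is $\beta=\sqrt2$. For discrete channels with positive transition probabilities that satisfy a jamming condition, we show that $\sqrt{m\ln\ln m}$ is still the right order.

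---

Secrecy on a wiretap channel comes from an advantage of the receiver (Bob) over the eavesdropper (Eve), and this advantage limits the secret rate [1], [2]. The multiple access wiretap channel (MAC-WT) has a similar limit, although its users can help each other by jamming [3]. The rate loss disappears if messages need only be protected one at a time [4], [5]. Shah and Sharma [6] used key buffers to reach the capacity region of the MAC while protecting any fixed number of recent messages jointly.

The scheme of [6] needs a positive secrecy rate to fill its buffers. In its fading version, Bob must be stronger than Eve in a positive fraction of the slots, and Eve's gains are known at least to Bob. The final rates, however, do not depend on the size of the advantage. This suggests asking how much of the hypothesis is needed.

Time-varying and partly unknown eavesdroppers are treated in [7]–[10]. These works obtain positive secrecy rates from an advantage that grows linearly with time. For a known channel, the bounds of [11] show that an advantage much larger than $\sqrt m$ over $m$ channel uses gives secrecy. With feedback, keys can be accumulated so that an occasional loss at Eve is enough [12], [13]. We know of no earlier bound on the advantage required when there is no feedback and the times at which it occurs are unknown.

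We show that the required advantage has order $\sqrt{m\ln\ln m}$, under the assumptions listed in the abstract. For two families of channels we find the exact constant, at which the rate region jumps from the origin to the Shannon region. The iterated logarithm appears because Bob must keep the correct key forever. The code must therefore tolerate the fluctuations of his noise at every time scale, and Eve can hide her disadvantage among these fluctuations.

The same scale is familiar from sequential tests of power one [14], [15]. Our lower bound adapts the mixture method of signal detection [16]. Our code combines random trellis codes [17], privacy amplification [18], cooperative jamming [3] and the accumulation of keys by XOR [12], [13]. Its main feature is the size of the trellis state. The state is just large enough to carry Bob through his worst fluctuations, and it limits what Eve can learn later about symbols she has missed.

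Section 1 gives the model and the results that we quote. Section 2 proves the lower bound, and Section 3 constructs the code. Section 4 finds the exact thresholds, and Section 5 concludes. Two lemmas on the trellis code are proved in the Appendix.

Information is measured in bits, $\ln$ is the natural logarithm, and $h$ is the binary entropy. An overbar marks the vector of symbols in a slot, and $\bar i=3-i$. Distance between distributions means total variation distance. For $m\ge3$ we put
$$\phi(m)=\sqrt{2m\ln\ln m}.$$

## 1. MAC-WT with an Unknown Eavesdropper

The inputs $X_1,X_2$ produce a signal $S$ through a fixed channel $p(s|x_1,x_2)$. Bob receives $Y$ through a fixed channel $p(y|s)$. We write $V(y|x)$, with $x=(x_1,x_2)$, for the resulting MAC, and $\mathcal C$ for its capacity region.

A slot consists of $n$ channel uses. Throughout slot $k$, Eve observes $S$ through a channel $T_k(z|s)$. The sequence $(T_k)$ is deterministic but otherwise arbitrary. Eve knows the sequence and the code, while the users and Bob do not know the sequence. All channels are memoryless, and there is no feedback or shared randomness. Alphabets are finite, except in the Gaussian model of Section 4.

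For achievability we use the following *jamming condition*:
$$\text{for each } i=1,2,\text{ some independent inputs satisfy } I(X_i;Y|X_{\bar i})>I(X_i;S). \tag{1}$$
The choice $S=Y$ describes all degraded eavesdroppers, and (1) then says that $I(X_1;X_2|Y)>0$ for some independent inputs. Condition (1) gives no secrecy by itself, since Eve may have the same channel as Bob.

Fix input laws $P_1,P_2$ with $I(X_1,X_2;Y)>0$. Let $Z_{[k]}$ be the output of one use of $T_k$ under these inputs. Define the *gap* of slot $k$ and the accumulated gap by
$$c_k=I(X_1,X_2;Y)-I(X_1,X_2;Z_{[k]}),\qquad \Gamma_k=n\max_{0\le j<k}\sum_{l=j+1}^k c_l. \tag{2}$$

**Definition 1.1.** For $\beta>0$, the class $\mathcal E(\beta)$ consists of the sequences $(T_k)$ with $\Gamma_k\ge\beta\phi(nk)$ for infinitely many $k$. We put $\mathcal E(\infty)=\bigcap_{\beta}\mathcal E(\beta)$.

An eavesdropper in these classes may be stronger than Bob in many slots, and her average gap may tend to zero.

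In slot $k$, user $i$ receives a message $W_k^{(i)}$ of $\ell_i$ bits. All messages are independent and uniform. The codeword $\overline X_k^{(i)}$ depends on the user's messages so far and on its private randomness. Bob decodes both messages of slot $k$ from $\overline Y_1,\dots,\overline Y_k$, with error probability $P_e(k)$.

Put $\widetilde W_k^{(i)}=(W_{k-N}^{(i)},\dots,W_k^{(i)})$ and $\widetilde Z_k=(\overline Z_1,\dots,\overline Z_k)$. The three leakages considered in [6] are
$$I(\widetilde W_k^{(1)},\widetilde W_k^{(2)};\widetilde Z_k),\qquad I(\widetilde W_k^{(i)};\widetilde Z_k\,|\,\overline X_k^{(\bar i)}),\quad i=1,2. \tag{3}$$

**Definition 1.2.** A pair $(R_1,R_2)$ of nonnegative rates belongs to $\mathcal R(\beta)$ if, for every $N\ge0$ and $\epsilon>0$, there are a slot length $n$ and a code such that:

1. $\ell_i\ge n(R_i-\epsilon)$ for $i=1,2$;
2. $P_e(k)\le\epsilon$ for all large $k$;
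3. for every eavesdropper in $\mathcal E(\beta)$, the leakages (3) are at most $n\epsilon$ for all large $k$.

The slot from which secrecy holds has to depend on Eve, since her channel may equal Bob's for any finite time. The set $\mathcal R(\beta)$ is closed and grows with $\beta$. The usual MAC converse, applied over many slots, gives $\mathcal R(\beta)\subseteq\mathcal C$.

We use four known results.

**(F1)** Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and variance $\sigma^2<\infty$. Almost surely,
$$\limsup_{t\to\infty}\frac1{\phi(t)}\max_{0\le s<t}\Big|\sum_{v=s+1}^t\xi_v\Big|\le\sigma .$$
This follows from Strassen's functional law [19], since each of its limit functions has $\int_0^1 (f')^2\le1$ and hence $|f(1)-f(u)|\le1$.

**(F2)** For independent $\xi_j$ of mean zero and $1\le q\le2$, we have $\mathsf E|\sum_j\xi_j|^q\le2\sum_j\mathsf E|\xi_j|^q$ [20].

**(F3)** Suppose a discrete memoryless wiretap channel has $I(X;Y)>I(X;Z)$ for some input law. Then a uniform message of any fixed length can be sent with arbitrarily small error, and with the message arbitrarily close to independent of Eve's output [21].

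**(F4)** Let $W$ be uniform on $\ell\ge1$ bits. If $(W,Z)$ is within distance $\theta\le1/2$ of an independent pair with uniform first component, then $I(W;Z)\le\theta\ell+h(\theta)$ [22]. The bound extends to arbitrary $Z$ by taking finite quantizations.

## 2. A Lower Bound on the Accumulated Gap

We construct eavesdroppers whose channel equals Bob's except during rare, long periods, when it is slightly worse.

Consider channels $T^\eta$ for Eve, defined for small $\eta>0$, with gap $(\kappa+o(1))\eta$, where $\kappa>0$. Suppose that the output of $T^\eta$ given $x$ has a density $L_\eta(x,\cdot)$ with respect to $V(\cdot|x)$. Suppose also that, for some $\lambda>0$ and every $q\in(1,2]$,
$$\sup_x\ \ln\mathsf E\big[L_\eta(x,Y)^q\,\big|\,x\big]\le\Big(\frac{q(q-1)}2\lambda^2+o(1)\Big)\eta^2 . \tag{4}$$

**Theorem 2.1.** *Suppose such a family exists and $\beta<\kappa/\lambda$. For every code with $P_e(k)\le\epsilon$ for all large $k$, some eavesdropper in $\mathcal E(\beta)$ decodes both messages of slot $k$ with error at most $3\epsilon$ for infinitely many $k$. Consequently $\mathcal R(\beta)=\{(0,0)\}$, even if only the first leakage in (3), with $N=0$, is constrained.*

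*Proof.* Choose $\beta'\in(\beta,\kappa/\lambda)$ and put $\rho=(\beta'\lambda/\kappa)^2<1$. Choose $q\in(1,2]$ with $q\rho<1$.

Let *period $j$* consist of the channel uses in $((j-1)!,\,j!]$. For $j>n$ it is a union of slots. To *perturb* period $j$ means to give Eve the channel $T^{\eta_j}$ throughout it, where
$$\eta_j=\frac{\beta'}{\kappa}\sqrt{\frac{2\ln j}{j!}} .$$
Outside perturbed periods she has Bob's channel. Since $\ln\ln j!\sim\ln j$, the total gap of a perturbed period is $(\beta'+o(1))\phi(j!)$. Thus every eavesdropper with infinitely many perturbed periods lies in $\mathcal E(\beta)$.

Condition on the entire input sequence. Let $\Lambda_j$ be the likelihood ratio of the perturbed output of period $j$ with respect to Bob's output. Under Bob's law, the $\Lambda_j$ are independent and have mean one. By (4), uniformly in the inputs,
$$\mathsf E\Lambda_j^q\le j^{\,q(q-1)\rho+o(1)} .$$

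Now perturb exactly one period, chosen uniformly from the group $D<j\le2D$. The output of this group has likelihood ratio $\Lambda=D^{-1}\sum_j\Lambda_j$. By (F2) and the bound $|\Lambda_j-1|^q\le\Lambda_j^q+1$,
$$\mathsf E|\Lambda-1|^q\le4D^{1-q}\max_{D<j\le2D}\mathsf E\Lambda_j^q\le D^{(q-1)(q\rho-1)+o(1)}\longrightarrow0 .$$
Hence the distance $\frac12\mathsf E|\Lambda-1|$ between the two output laws tends to zero as $D\to\infty$, uniformly in the inputs.

Take infinitely many disjoint groups for which these distance bounds sum to at most $\epsilon$. Independently perturb one random period in each group. This defines a random member of $\mathcal E(\beta)$. Given the inputs, the groups are independent, so Eve's averaged output law on any initial segment is within distance $\epsilon$ of Bob's. As there is no feedback, the same holds for the joint laws of messages and outputs.

Let Eve apply Bob's decoder, and let $e_k(T)$ be her error probability in slot $k$ when her sequence is $T$. Then $\mathsf E_T\,e_k(T)\le2\epsilon$ for all large $k$. Fatou's lemma gives $\mathsf E_T\liminf_k e_k(T)\le2\epsilon$. So some $T\in\mathcal E(\beta)$ has $e_k(T)\le3\epsilon$ infinitely often.

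For these $k$, for $\epsilon<1/6$ and for $\ell_1+\ell_2\ge1$, Fano's inequality gives
$$I(W_k^{(1)},W_k^{(2)};\widetilde Z_k)\ge(\ell_1+\ell_2)\big(1-3\epsilon-h(3\epsilon)\big).$$
Definition 1.2 bounds the left side by $n\epsilon$. Letting $\epsilon\to0$ gives $R_1+R_2=0$. ∎

For finite alphabets we use channels of the form $V(y|x)(1-\eta\psi(x,y))$, where $\mathsf E[\psi\,|\,x]=0$ and the channel factors through $S$. Let $Q$ be the law of $Y$, and let $\imath(x;y)=\log\big(V(y|x)/Q(y)\big)$ be the information density. Differentiating the mutual information at $\eta=0$ and expanding $(1-\eta\psi)^q$ give
$$\kappa=\mathsf E[\psi\,\imath],\qquad \lambda^2=\max_x\mathsf E[\psi^2\,|\,x]. \tag{5}$$

**Corollary 2.2.** *If every entry of $V$ is positive, then $\mathcal R(\beta)=\{(0,0)\}$ for*
$$\beta<\underline\beta:=I(X_1,X_2;Y)\Big(\max_x\sum_y\frac{(V(y|x)-Q(y))^2}{V(y|x)}\Big)^{-1/2}.$$

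*Proof.* Let Eve receive Bob's output, replaced with probability $\eta$ by an independent sample from $Q$. This corresponds to $\psi=1-Q/V$. By (5), $\kappa=I(X_1,X_2;Y)+\mathsf E\,D\big(Q\,\|\,V(\cdot|X)\big)\ge I(X_1,X_2;Y)$. Now apply Theorem 2.1. ∎

## 3. A Universal Coding Scheme with Key Buffers

We first describe the code from which keys are drawn.

**The round code.** Fix an input law $P$ with finite support and a memoryless channel to Bob. Let its information density $\imath$ have mean $I$ and variance $\sigma^2<\infty$. Fix also $\gamma>\sigma$ and a law $\mu$ on a finite set $\mathcal H$. The code occupies the times $t\in(u,u']$, where $u\ge3$.

The sender draws independent uniform strings $M_t$ of $\lfloor tI\rfloor-\lfloor(t-1)I\rfloor$ bits, and we write $M=(M_t)$. It keeps a state $U_t$ of
$$B_t=\lceil\gamma\phi(t)\rceil$$
bits, with $U_u$ fixed. At time $t$ it computes
$$(X_t,U_t)=F_t(U_{t-1},M_t) \tag{6}$$
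and sends $X_t$. The tables $F_t$ are drawn at random by the sender. Their entries are independent, and each entry consists of a $P$-distributed symbol and an independent uniform state. In particular, the symbols $X_t$ are i.i.d. with law $P$.

The sender also draws a function $g$ whose values are independent with law $\mu$. The *secret* of the round is $g(M)$. Its *public record* consists of the tables, the final state $U_{u'}$ and the function $g$.

Lemma A.1 shows that Bob can recover $M$ from his outputs and the public record. Lemma A.2 shows that $g(M)$ is hidden if Eve's gap over some subinterval exceeds the state size by a small margin. The sender need not know this subinterval.

Under $P_1\times P_2$, let $\sigma_1$ and $\sigma_2$ be the standard deviations of the information densities of the channels
$$X_1\to(Y,X_2)\qquad\text{and}\qquad X_2\to Y . \tag{7}$$
Put $\overline\beta=\sigma_1+\sigma_2$.

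**Theorem 3.1.** *Assume (1). For $\beta>\overline\beta$,*
$$\big(1-\overline\beta^{\,2}/\beta^2\big)\,\mathcal C\subseteq\mathcal R(\beta).$$
*In particular $\mathcal R(\infty)=\mathcal C$. The codes can be chosen so that the leakages (3) tend to zero as $k\to\infty$ for every eavesdropper in the class.*

*Proof.* Choose a rational $\alpha\in(\overline\beta^{\,2}/\beta^2,1)$. Then choose $\gamma_i>\sigma_i$ and $\delta>0$ with
$$\gamma_1+\gamma_2+4\delta<\sqrt\alpha\,\beta . \tag{8}$$
It suffices to achieve each point of $(1-\alpha)\mathcal C$.

*Division of slots.* Take $n$ large, with $a=\alpha n$ an integer. The first $n-a$ uses of each slot carry an ordinary MAC code, with the required $\ell_1,\ell_2$ and with error at most $\epsilon/2$.

If the slot number is a perfect cube, the last use of the slot is a *control use*. All other uses among the last $a$ of each slot are *key uses*, and we number them $1,2,\dots$. The first $k$ slots contain $ak-O(k^{1/3})$ key uses.

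*Transfer codes.* Put $L_i=(N+1)\ell_i$. By (1) and (F3), for each $r$ and $i$ there is a finite code of the following kind. User $i$ sends an i.i.d. jamming sequence, while user $\bar i$ sends a uniform string of $L_{\bar i}$ bits. Given the jamming sequence, Bob decodes the string with error at most $2^{-r}$. The string is within distance $2^{-r}$ of being independent of the signals $S$, and hence of the output of any eavesdropper.

Let $\mu_r^{(i)}$ be the joint law of a uniform $L_i$-bit string and an independent jamming sequence for this code. Let $\mathcal H_r^{(i)}$ be its finite alphabet.

*Rounds.* Choose integers $u_r\ge\max(n,3)$ such that
$$u_r\ge u_{r-1}^4,\qquad \log|\mathcal H_{r+1}^{(i)}|\le u_r^{1/4}\quad(i=1,2). \tag{9}$$
Round $r$ consists of the key uses in $(u_{r-2},u_r]$. Only rounds $r\ge r_0$ are used, where $r_0$ is fixed below.

Each user privately tosses one coin for each index $r$, with probability $p=1/2$ of showing 1. The user is *active* in round $r$ if its coins $r-1,r,r+1$ show $0,1,0$. The active rounds of a user are therefore disjoint.

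In an active round, user $i$ runs the round code for its channel in (7), with parameters $\gamma_i$ and $\mu_r^{(i)}$ and with fresh randomness. Call the secret $(K_r^{(i)},J_r^{(i)})$. If the user is inactive, it draws this pair directly from $\mu_r^{(i)}$. On key uses outside its active rounds, it sends independent $P_i$-distributed *idle symbols*.

*Control tasks.* After round $r$, the following tasks are carried out on control uses, according to a fixed schedule.

1. Each user announces whether it was active. If so, it announces the public record. Otherwise it announces $(K_r^{(i)},J_r^{(i)})$.
2. User 2 announces its idle symbols among the first $u_r$ key uses. User 1 never announces idle symbols.
3. For $i=1,2$, user $i$ jams with $J_r^{(i)}$ while user $\bar i$ sends a fresh uniform string $D_r^{(\bar i)}$ by the transfer code.

Each announcement takes values in a finite set, and by (1) each user has a channel of positive capacity to Bob. So the announcements of round $r$ can be made in finitely many uses, with total error at most $2^{-r}$. The tasks are queued in order of rounds. Let $d_r$ be the first slot after the tasks of round $r+1$ are complete.

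*Encryption.* In slot $k$, the key buffer of user $i$ holds
$$\bigoplus_{r\ge r_0:\ d_r\le k}\big(K_r^{(i)}\oplus D_r^{(i)}\big). \tag{10}$$
It is divided into $N+1$ segments of $\ell_i$ bits. The user adds segment number $k\bmod(N+1)$ to $W_k^{(i)}$ and sends this ciphertext by the MAC code.

The buffers do not depend on the messages. Hence the ciphertexts are independent, uniform, and independent of all the randomness used to produce keys.

*Error analysis.* Given the coins, the two users send independent i.i.d. sequences on the key uses. Thus each round code sees exactly its channel in (7).

Bob first decodes the active rounds of user 2. Together with the announced idle symbols, this gives him $X_2$. He then decodes the active rounds of user 1, and finally the transfers. Each $J_r^{(i)}$ has exactly the law for which its transfer code was designed. Everything needed for round $r$ is available before slot $d_r$.

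By Lemma A.1, the error probabilities of these steps, each computed with correct side information, are summable over $r$. For large $r_0$, therefore, Bob knows (10) correctly in all slots simultaneously with probability at least $1-\epsilon/2$. So $P_e(k)\le\epsilon$ for every $k$.

*Leakage analysis.* Fix an eavesdropper in $\mathcal E(\beta)$. For a key use $t$, let $Z_t$ be her output and put
$$c^{(1)}(t)=I(X_1;Y|X_2)-I(X_1;Z_t|X_2),\qquad c^{(2)}(t)=I(X_2;Y)-I(X_2;Z_t).$$
These numbers are uniformly bounded, and their sum is the gap of the slot containing $t$.

Take a large $k$ with $\Gamma_k\ge\beta\phi(nk)$. Let $(s,\tau]$ be the key uses in the slots that attain the maximum in (2). Their total gap is at least
$$\alpha\beta\phi(nk)-O(k^{1/3})=(\sqrt\alpha\,\beta+o(1))\,\phi(\tau).$$
Let $r$ satisfy $u_{r-1}<\tau\le u_r$. By (9), $u_{r-2}\le\tau^{1/4}$. Replacing $s$ by $\max(s,u_{r-2})$ therefore changes the total by $O(\tau^{1/4})$, and it places the interval inside round $r$. By (8), for at least one $i$,
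$$\sum_{t=s+1}^{\tau}c^{(i)}(t)\ge(\gamma_i+2\delta)\phi(\tau). \tag{11}$$
Also $\log|\mathcal H_r^{(i)}|\le\tau^{1/4}$ by (9). Fix an $i$ for which (11) holds in infinitely many rounds.

Call such a round $r$ *favourable* if the coins $r-1,r,r+1$ show $0,1,0$ for user $i$ and $0,0,0$ for user $\bar i$. This has probability $p(1-p)^5$, independently for rounds whose indices differ by at least three. Given $\theta>0$, we can therefore choose finitely many of these rounds, as late as we wish, so that at least one is favourable with probability at least $1-\theta$.

Condition on the coins, and suppose that one of the chosen rounds, $r$, is favourable. User $\bar i$ is idle throughout it. Let $E$ consist of the public record of user $i$ for this round and Eve's outputs on its key uses. If $i=1$, include also user 2's symbols on these uses. Lemma A.2 applies, with Eve's channel $X_1\to(Z_t,X_2)$ or $X_2\to Z_t$. It shows that $(K_r^{(i)},J_r^{(i)})$ is within distance $\zeta(\tau)$ of having law $\mu_r^{(i)}$ independently of $E$, where $\zeta(\tau)\to0$.

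Let $\Omega$ consist of all ciphertexts and of all private randomness and channel noise, with three exceptions:

- the round code of user $i$ in round $r$;
- the idle symbols and the noise on the key uses of round $r$;
- the string, encoder randomness and noise of the transfer of $D_r^{(\bar i)}$.

Then $\Omega$ is independent of the excepted variables. Let $E'$ be Eve's output in that transfer.

Replace $(K_r^{(i)},J_r^{(i)})$ by an independent sample from $\mu_r^{(i)}$, at a cost $\zeta(\tau)$ in distance, and apply the secrecy property of the transfer code. It follows that $(K_r^{(i)},D_r^{(\bar i)})$ is within distance $\zeta(\tau)+2^{-r}$ of being uniform and independent of $(\Omega,E,E')$. We take the chosen rounds so late that this distance is at most $\theta$.

Now let $k-N\ge d_r$. The slots $k-N,\dots,k$ use each buffer segment exactly once. So, up to the order of the segments, $(\widetilde W_k^{(i)},\widetilde W_k^{(\bar i)})$ equals $(K_r^{(i)},D_r^{(\bar i)})$ plus a function of $\Omega$. Moreover, $\widetilde Z_k$ and both codewords of slot $k$ are functions of $(\Omega,E,E')$.

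Averaging over the coins and applying (F4), we obtain for $\theta\le1/4$ and all large $k$
$$I\big(\widetilde W_k^{(1)},\widetilde W_k^{(2)};\ \widetilde Z_k,\overline X_k^{(1)},\overline X_k^{(2)}\big)\le2\theta(L_1+L_2)+h(2\theta).$$
The left side bounds each leakage in (3). Since $\theta$ is arbitrary, these leakages tend to zero. ∎

Corollary 2.2 and Theorem 3.1 identify the scale $\phi$ for every positive discrete channel satisfying (1). For small $\beta$ the region is the origin, and as $\beta\to\infty$ it tends to $\mathcal C$.

## 4. Exact Thresholds for Additive and Fading MAC-WT

We now consider two models in which $S=X_1+X_2$.

**The symmetric additive model.** Addition is in a finite abelian group, and $P_1,P_2$ are uniform. We assume that the law of the information density $\imath(s;Y)$ given $S=s$ does not depend on $s$. Let $C>0$ be its mean and $\sigma^2$ its variance. This covers arbitrary additive noise and erasures. Here
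$$\mathcal C=\{(R_1,R_2):R_1+R_2\le C\},\qquad c_k=C-I(S;Z_{[k]}).$$
Eve's channels need not be symmetric or degraded.

**The fading model.** The inputs are real, and in slot $k$
$$Y=X_1+X_2+\nu,\qquad Z=\sqrt{G_k}\,(X_1+X_2)+\nu' ,$$
where $\nu,\nu'$ are standard Gaussian noises. Bob's gain is constant, and the gains $G_k\ge0$ are arbitrary and unknown. As in [6], the power constraint is on the long-term expectation:
$$\limsup_{m\to\infty}\frac1m\sum_{t\le m}\mathsf E X_{i,t}^2\le\overline P_i,\qquad \overline P_i>0 .$$
The region $\mathcal C$ is the usual Gaussian pentagon. In this model we define the gap in (2) to be the gain deficit $c_k=1-G_k$.

In both models the rate loss of Theorem 3.1 can be removed. Eve offers infinitely many opportunities to obtain a key, so it is enough to take each with a small probability.

**Theorem 4.1.** *Let $\beta^*=\sigma$ in the symmetric additive model and $\beta^*=\sqrt2$ in the fading model. Then*
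$$\mathcal R(\beta)=\begin{cases}\{(0,0)\},&\beta<\beta^*,\\ \mathcal C,&\beta>\beta^*.\end{cases}$$
*For $\beta>\beta^*$, the leakages (3) can be made to tend to zero as $k\to\infty$.*

*Proof. Converse.* In the additive model we may assume $\sigma>0$. Take $\psi=\imath(s;y)-C$ in (5). By symmetry, $\mathsf E[\psi\,|\,s]=0$ and $\kappa=\lambda^2=\sigma^2$. Theorem 2.1 applies with $\kappa/\lambda=\sigma$.

The proof of Theorem 2.1 does not use finiteness of the alphabets. In the fading model take $G=1-\eta$, so that $\kappa=1$, and let Eve divide her output by $\sqrt G$. Under Bob's law the likelihood ratio is $L_\eta=\sqrt{1-\eta}\,e^{\eta\nu^2/2}$, whatever the inputs. Hence
$$\ln\mathsf E L_\eta^q=\frac q2\ln(1-\eta)-\frac12\ln(1-q\eta)=\frac{q(q-1)}4\eta^2+O(\eta^3).$$
So $\lambda^2=1/2$ and $\kappa/\lambda=\sqrt2$.

*Choice of the input law.* Let $\beta>\beta^*$. We find a finitely supported law $P$ for user 1, and a number $b$, with two properties when user 2 sends zero. First, the standard deviation $\sigma_P$ of Bob's information density is less than $b$. Second, every eavesdropper in $\mathcal E(\beta)$ satisfies, for infinitely many $k$,
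$$n\max_{j<k}\sum_{l=j+1}^k\big(I(X_1;Y)-I(X_1;Z_{[l]})\big)\ge b\,\phi(nk). \tag{12}$$
In the additive model, take $P$ uniform and $b=\beta$.

In the fading model we compute in nats. Put $f(G)=I(X;\sqrt G X+\nu)$ for $X\sim P$. By [23], $f'(G)$ is half the minimum mean square error of estimating $X$, and so $f$ is concave. With $\kappa_P=f'(1)$,
$$f(1)-f(G)\ge\kappa_P(1-G)\qquad\text{for all }G\ge0 .$$
Thus (12) holds with $b=\kappa_P\beta$. It remains to make $\sigma_P/\kappa_P$ close to $\sqrt2$.

Let $X$ be uniform on $[-A,A]$. Then $Y$ has density $w(y)/(2A)$, where $w(y)=\Pr(|y-\nu|\le A)$, and
$$\imath(X;Y)=\text{constant}-\frac{\nu^2}2-\ln w(Y),\qquad \mathsf E[\nu\,|\,Y]=-\frac{w'(Y)}{w(Y)} .$$
For $A\ge1$, both $w\ln^2w$ and $(w')^2/w$ are at most $C_0e^{-c_0(|y|-A)^2}$, with absolute constants $C_0,c_0>0$. So $\mathsf E\ln^2w(Y)$ and $\mathsf E\big(\mathsf E[\nu|Y]^2\big)$ are $O(1/A)$. As $A\to\infty$, it follows that
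$$\sigma_P^2\to\frac12,\qquad \kappa_P=\frac12\Big(1-\mathsf E\big(\mathsf E[\nu|Y]^2\big)\Big)\to\frac12 .$$
Fix $A$ with $\sigma_P<\kappa_P\beta$. By dominated convergence, this inequality persists when $P$ is uniform on a sufficiently fine finite grid in $[-A,A]$.

*The jamming condition.* In the additive model, (1) holds because uniform inputs give $I(X_i;S)=0$. In the fading model, take $X_i$ uniform on $\{0,1\}$ and $X_{\bar i}$ uniform on $\{1,\dots,d\}$. Then $I(X_i;S)=1/d$, whereas $I(X_i;Y|X_{\bar i})$ is a positive constant. For large $d$, (F3) applies after Bob quantizes $Y-X_{\bar i}$ finely enough.

*The code.* We make four changes to the scheme of Theorem 3.1.

1. The MAC code occupies the first $n-1$ uses of each slot. The control uses are as before, and all other uses count as key uses. A user with nothing to send sends zero.
2. User 2 is never active. It always sends its data codewords, and in control task 2 it announces all its symbols on the first $u_r$ key uses.
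3. The coins of user 1 show 1 with a small probability $p>0$.
4. In an active round, user 1 sends the round code with law $P$ in place of its data. Its parameters satisfy $\gamma>\sigma_P$ and $\gamma+2\delta<b$. Outside active rounds it sends its data codewords.

On key uses, the symbols of user 2 are functions of its ciphertexts, and so they are independent of the round codes. Condition on these symbols and reveal them to Eve. In the fading model, both receivers can subtract them. In the additive model, they shift the symbols in the tables by known constants, which leaves the law of the tables unchanged. In either case an active round is equivalent to one in which user 2 sends zero.

Lemma A.1 therefore applies, and Bob's buffers are all correct with probability as close to one as we wish. A slot meets at most three rounds, so its data are displaced with probability at most $3p$. Hence $P_e(k)\le\epsilon$ for a sufficiently reliable MAC code, small $p$ and large $r_0$.

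The leakage analysis of Theorem 3.1 applies with $\alpha=1$ and $i=1$, since (12) gives (11). A round satisfying (11) is now favourable whenever user 1 is active in it. This has the fixed positive probability $p(1-p)^2$, which is all that the analysis requires. The symbols of user 2 in that round are functions of $\Omega$, and Lemma A.2 is applied conditionally on $\Omega$. So the leakages tend to zero.

Finally, in the fading model we choose the MAC code with powers slightly below $\overline P_i$. Active rounds add at most $2pA^2$ to the expected power of user 1. Control uses have bounded amplitude and density zero. The power constraints therefore hold for small $p$, and the rates approach any point of $\mathcal C$. ∎

**Remark (A note about outages).** The code of Theorem 4.1 has small error probability in every slot, as Definition 1.2 requires. Its errors are strongly dependent, however, because data are lost throughout an active round. The code of Theorem 3.1 has no such outages: outside one event of small probability, its only errors are those of the ordinary MAC code. In the additive model $\overline\beta=\sigma$, so that code already achieves positive rates for every $\beta>\beta^*$.

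**Remark (One user).** A single transmitter can play both users of the additive model, and the proof of Theorem 2.1 does not depend on how the inputs are produced. Hence $\sigma$ is also the exact threshold for a point-to-point discrete channel with the same symmetry, where Eve may observe the input through arbitrary channels $T_k$.

## 5. Conclusions

In the models studied here, recent messages can be protected at Shannon rates without knowledge of Eve's channel and without a positive average advantage. The accumulated advantage that is required has order $\sqrt{m\ln\ln m}$. Its exact value is $\sigma\sqrt{2m\ln\ln m}$ bits in the symmetric additive model, and a gain deficit of $2\sqrt{m\ln\ln m}$ in the fading model. With any smaller constant, every reliable code is decoded infinitely often by some eavesdropper in the class.

We have not determined the region at $\beta=\beta^*$, the exact constant for asymmetric channels, or the best rates at finite $\beta$ when long outages are forbidden. The construction also uses very large tables and long delays before a key takes effect, and we have not tried to reduce them.

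## Appendix: Two Lemmas on the Round Code

**Lemma A.1.** *Let $(u_r)$ be a strictly increasing sequence of integers. For the round code on $(u_{r-2},u_r]$, Bob can estimate $M$ from his outputs and the public record with an error probability $e_r$ such that $\sum_re_r<\infty$.*

*Proof.* Fix $\gamma'\in(\sigma,\gamma)$, and write $(u,u']$ for the round. Through (6), each candidate for $M$ determines a sequence of symbols $x_v$ and states. Bob looks for a unique candidate that ends in the announced state and satisfies
$$\sum_{v=s+1}^t\imath(x_v;Y_v)\ge(t-s)I-\gamma'\phi(t)\qquad\text{for all }u\le s<t\le u'. \tag{13}$$

Along the true path, the information densities are i.i.d. To bound the probability that it violates (13), realize the densities of all rounds on a single i.i.d. sequence. By (F1), almost surely only finitely many rounds violate (13). Rounds of equal parity are disjoint, so their violations are independent events. By the second Borel–Cantelli lemma, applied to each parity, the probabilities of violation are summable.

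Now suppose that a wrong candidate passes Bob's test. Let $s+1$ be the first time at which it differs from $M$. Let $t\ge s+1$ be the first time from then on at which its state equals the true state. Such a $t$ exists because the final states agree. At every time in $(s,t]$, the candidate reads a different table entry from the true path.

Condition on $M$, on the entries read by the true path, and on Bob's outputs. The other entries remain independent with their original laws. For fixed $s$ and $t$, there are at most $2^{(t-s)I+1}$ candidate segments on $(s,t]$. Expose the entries of one such segment in order of time. Until it rejoins the true path, it draws fresh symbols $X'_v\sim P$ and independent uniform states.

Since $\mathsf E\,2^{\imath(X'_v;y)}=1$, Markov's inequality shows that the segment first rejoins at $t$ and satisfies (13) for $(s,t]$ with probability at most
$$2^{-B_t}\,2^{-(t-s)I+\gamma'\phi(t)} .$$
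Thus the probability that some wrong candidate passes is at most
$$\sum_{t=u+1}^{u'}2t\,2^{-(\gamma-\gamma')\phi(t)} .$$
Each $t$ lies in at most two rounds, so these bounds are also summable. ∎

**Lemma A.2.** *Let Eve observe the round code on $(u,u']$ through independent channels $X_t\to Z_t$, and put $I_t=I(X_t;Z_t)$. Suppose that, for some $\delta>0$ and $u\le s<\tau\le u'$,*
$$\sum_{t=s+1}^\tau(I-I_t)\ge(\gamma+2\delta)\phi(\tau),\qquad\log|\mathcal H|\le\tau^{1/4}.$$
*Let $E$ consist of her outputs and the public record. Then the law of $(g(M),E)$ is within distance*
$$\zeta(\tau)=\frac{C_P}{\delta^2\ln\ln\tau}+2^{(\tau^{1/4}+2-\delta\phi(\tau))/2}$$
*of $\mu\times P_E$, where $C_P$ depends only on $P$.*

*Proof.* Give Eve the state $U_\tau$ and all strings $M_t$ with $t\notin(s,\tau]$. From these and the tables, she can compute the final state and generate her outputs outside $(s,\tau]$. It therefore suffices to consider the view consisting of the tables, these outer strings, $g$, $U_\tau$ and $Z=(Z_{s+1},\dots,Z_\tau)$.

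Let $\jmath_t$ be the information density of her channel at time $t$ under $P$. Put
$$\jmath=\sum_{t=s+1}^\tau\jmath_t,\qquad \vartheta=\sum_{t=s+1}^\tau I_t+\delta\phi(\tau).$$
If $P_{\min}$ is the least positive mass of $P$, then $\jmath_t\le\log(1/P_{\min})$. Also $\Pr(\jmath_t<-x)\le2^{-x}$. Hence $\operatorname{Var}\jmath_t\le C_P$ for a constant $C_P$, whatever her channel. Averaged over the tables, the inputs are i.i.d., so Chebyshev's inequality gives
$$\Pr(\jmath>\vartheta)\le\frac{C_P}{\delta^2\ln\ln\tau}. \tag{14}$$

Fix the tables and the outer strings. The inner strings form a uniform string $a$ of $\ell\ge(\tau-s)I-1$ bits. It determines the symbols $x(a)$ on $(s,\tau]$ and the state $U_\tau(a)$. The corresponding values of $g$, written $g(a)$, are independent with law $\mu$.

Let $Q_Z=\prod_{t=s+1}^\tau P_{Z_t}$. On the event $\{\jmath\le\vartheta\}$, the triple $(g(M),U_\tau,Z)$ has, given $g$, the following density with respect to $Q_Z$:
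$$f(v,b,z)=2^{-\ell}\sum_a2^{\jmath(x(a);z)}\,\mathbf 1\{\jmath(x(a);z)\le\vartheta,\ U_\tau(a)=b\}\,\mathbf 1\{g(a)=v\}.$$
The sum $f(b,z)=\sum_vf(v,b,z)$ does not depend on $g$, and its total mass is at most one. Each coefficient of $\mathbf 1\{g(a)=v\}$ is at most $2^{\vartheta-\ell}$. Therefore
$$\mathsf E_gf(v,b,z)=\mu(v)f(b,z),\qquad \operatorname{Var}_gf(v,b,z)\le2^{\vartheta-\ell}\mu(v)f(b,z).$$
By the Cauchy–Schwarz inequality,
$$\mathsf E_g\sum_{v,b}\int\big|f(v,b,z)-\mu(v)f(b,z)\big|\,dQ_Z(z)\le\big(|\mathcal H|\,2^{B_\tau+\vartheta-\ell}\big)^{1/2}. \tag{15}$$
The hypothesis gives $B_\tau+\vartheta-\ell\le2-\delta\phi(\tau)$.

The event $\{\jmath>\vartheta\}$ adds at most its probability to the distance. Averaging over the tables and the outer strings, and adding (14) and (15), proves the lemma. ∎
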